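\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\calP}{\mathcal P}
\newcommand{\WW}{\mathcal W_2}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A short proof of disorder transfer for the critical SK model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Pei's comparison between Gaussian couplings and
bounded symmetric couplings of variance one in the critical zero-field
Sherrington--Kirkpatrick model. For a fixed number of replicas, the
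comparison consists of an additive bound in terms of the Gaussian overlap
second moment and a multiplicative bound for nonnegative observables.
We derive both from one algebraic identity for a single edge, based on
$(1+y)(1-y)(1+y^2)=1-y^4$. Gibbs averages are never differentiated in a
coupling, and no fourth-order cancellation has to be checked. The same
proof gives the additive bound for every symmetric variance-one law with
a finite fourth moment. Assuming the Gaussian limit theorem of Du and
Huang, the limit of the quenched overlap law also extends to this larger
class.
\end{abstract}

\section{The comparison and the critical overlap law}

In the critical Sherrington--Kirkpatrick (SK) model with Gaussian
couplings, the overlap $R_{12}$ of two replicas has size $N^{-1/3}$.
Du and Huang~\cite{DH} identify the limit of its rescaled quenched law as
a random measure determined by the reflected Airy$_1$ point process.
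Pei~\cite{Pei} carried this limit over to bounded symmetric couplings by
comparing replica expectations at finite $N$. We give a shorter proof of
that comparison, and find that its additive part needs only a fourth
moment.

The proof in~\cite{Pei} differentiates a Gibbs average up to six times in
one coupling and makes three Taylor expansions. It controls the
derivatives of positive observables as in Talagrand~\cite{Talagrand}.
Following Yu-Ting Chen~\cite{Chen}, it then reduces the replica polynomial
of the fourth derivative and shows that its constant term vanishes.
We replace these steps by the identity~\eqref{eq:identity}. Each replica
occurs once in the product on its right side, so there is nothing to
reduce. We keep from~\cite{Pei} the mixture interpolation, the idea of
restoring an edge before summing, and the elementary overlap
formulas~\eqref{eq:overlaps}.

The variable $\tanh(J_{ij}/\sqrt N)$ in our identity is classical; see
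Aizenman, Lebowitz and Ruelle~\cite{ALR}. Expanding the effect of one edge
in powers of the hyperbolic tangent, with squared multi-overlaps as
coefficients, is standard for diluted spin glasses~\cite{FL,GT}.
In particular, Guerra and Toninelli~\cite[Section~4]{GT} compare the
Viana--Bray and SK free energies by such a series. We use a finite form of
this expansion for replica observables, with a remainder proportional to
the Gibbs average itself. For the critical free energy, universality under
three matching moments and a fourth-moment bound is due to Cheng, Liu,
Shao and Xu~\cite[Theorem~2.4]{CLSX}.

Let $N\ge2$ and $\Sigma_N=\{-1,1\}^N$. Given couplings $J=(J_e)$ on the
edges $e=\{i,j\}$ of the complete graph, the Gibbs measure on $\Sigma_N$
is
\begin{equation}\label{eq:model}
 G_N^J(\sigma)\propto
 \exp\Bigl(\frac1{\sqrt N}\sum_{i<j}J_{ij}\sigma_i\sigma_j\Bigr).
\end{equation}
We write $\av{\cdot}$ for the average over independent samples
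$\sigma^1,\sigma^2,\ldots$ from $G_N^J$, and
$R_{\ell\ell'}=N^{-1}\sum_i\sigma_i^\ell\sigma_i^{\ell'}$.
An $r$-replica observable is a deterministic function
$A:\Sigma_N^r\to\R$. Throughout, $\gamma$ is the standard Gaussian law and
$\nu$ is a \emph{symmetric} probability law on $\R$ with
\begin{equation}\label{eq:class}
 \int x^2\,\nu(dx)=1,\qquad
 \kappa:=\int x^4\,(\nu+\gamma)(dx)<\infty.
\end{equation}
The couplings are independent, with law $\gamma$ under $\E_G$ and law
$\nu$ under $\E_\nu$.

\begin{theorem}[Comparison at finite $N$]\label{thm:comparison}
There are finite constants $K_r$ and $L_{r,b}$, depending only on their
subscripts, such that the following holds for all $r\ge1$, $N\ge2$, all
symmetric $\nu$ satisfying~\eqref{eq:class}, and all $r$-replica
observables $A$. First,
\begin{equation}\label{eq:additive}
 \bigl|\E_\nu\av A-\E_G\av A\bigr|
 \le K_r\kappa e^{K_2\kappa}\,\norm A_\infty\,\E_G\av{R_{12}^2}.
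\end{equation}
Second, if $A\ge0$ and $\nu$ is supported on $[-b,b]$, then
\begin{equation}\label{eq:positive}
 e^{-L_{r,b}}\,\E_G\av A\le\E_\nu\av A\le e^{L_{r,b}}\,\E_G\av A.
\end{equation}
\end{theorem}

A law supported on $[-b,b]$ has $\kappa\le b^2+3$, so
Theorem~\ref{thm:comparison} contains~\cite[Theorem~1.1]{Pei}, with
constants depending only on $r$ and $b$. The additive bound there has an
extra term $1/N$, which affects only the constant because
$\av{R_{12}^2}\ge1/N$. Sections~\ref{sec:expansion} and~\ref{sec:sum}
contain the whole proof and use no outside result.

For the application, let $\mu_N^J=\av{\delta_{N^{1/3}R_{12}}}$ be the
quenched law of the rescaled overlap. It is a random element of the
Wasserstein space $(\calP_2(\R),W_2)$, and we denote its law under $\E_G$
and $\E_\nu$ by $\zeta_N^G$ and $\zeta_N^\nu$. Let $\WW$ be the quadratic
Wasserstein distance on $\calP_2(\calP_2(\R))$ with ground metric $W_2$.

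\begin{corollary}[Transfer of the critical limit]\label{cor:critical}
Assume that some $\zeta_*\in\calP_2(\calP_2(\R))$ satisfies
\begin{equation}\label{eq:input}
 \WW(\zeta_N^G,\zeta_*)\longrightarrow0.
\end{equation}
Then $\WW(\zeta_N^\nu,\zeta_*)\to0$ for every fixed symmetric law $\nu$
satisfying~\eqref{eq:class}.
\end{corollary}

Assumption~\eqref{eq:input} is the assertion
of~\cite[Theorem~1.1(a)]{DH}; the diagonal couplings included there do not
change the Gibbs measure. For bounded $\nu$ the corollary
is~\cite[Corollary~1.2]{Pei}. We prove it in
Section~\ref{sec:convergence}, and Section~\ref{sec:susceptibility} gives
the consequence for the spin-glass susceptibility.

\section{Replica expansion and positive comparison}\label{sec:expansion}

For $0\le s\le1$, let $\E_s$ average over independent couplings with law
$\rho_s=(1-s)\gamma+s\nu$, and set
\[
 F_s(A)=\E_s\av A,\qquad q_s=F_s(R_{12}^2).
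\]
Let $\av{\cdot}_{e,x}$ be the Gibbs average with $J_e$ replaced by $x$,
and let $\av{\cdot}_e=\av{\cdot}_{e,0}$ be the average with the edge $e$
deleted. Neither depends on $J_e$. The function $s\mapsto F_s(A)$ is a
polynomial, and the product rule gives
\begin{equation}\label{eq:mixture}
 F_s'(A)=\sum_e\E_s\int\av A_{e,x}\,(\nu-\gamma)(dx).
\end{equation}

\subsection{Clearing the denominator}

For an edge $e=\{i,j\}$ and a finite set $B$ of replica indices, put
\[
 \eps_\ell=\sigma_i^\ell\sigma_j^\ell,\qquad
 \eps_B=\prod_{\ell\in B}\eps_\ell,\qquad
 m_e=\av{\eps_1}_e,\qquad
 t=\tanh(x/\sqrt N).
\]
We suppress the dependence of $\eps$ on $e$ and of $t$ on $x$, and write
$[n]=\{1,\ldots,n\}$. Since
$\exp(x\eps_\ell/\sqrt N)=\cosh(x/\sqrt N)(1+t\eps_\ell)$, every
$r$-replica observable satisfies
\begin{equation}\label{eq:ratio}
 (1+tm_e)^r\av A_{e,x}
 =\Bigl\langle A\prod_{\ell=1}^r(1+t\eps_\ell)\Bigr\rangle_e.
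\end{equation}

\begin{lemma}[One-edge expansion]\label{lem:expansion}
There are coefficients $c_B\in\{-1,0,1\}$, depending only on $r$ and $B$,
with $c_\emptyset=1$, such that for every $r$-replica observable $A$,
\begin{equation}\label{eq:expansion}
 \Bigl|\av A_{e,x}-\sum_{B\subseteq[4r]}c_B\,t^{|B|}\av{A\eps_B}_e\Bigr|
 \le r\,t^4m_e^4\,|\av A_{e,x}|.
\end{equation}
\end{lemma}

\begin{proof}
Multiply~\eqref{eq:ratio} by $(1-tm_e)^r(1+t^2m_e^2)^r$. On the right,
represent each factor $m_e$ by a new replica. The result is
\begin{equation}\label{eq:identity}
 (1-t^4m_e^4)^r\av A_{e,x}
 =\Bigl\langle A\prod_{\ell=1}^r
 (1+t\eps_\ell)(1-t\eps_{r+\ell})(1+t^2\eps_{2r+\ell}\eps_{3r+\ell})
 \Bigr\rangle_e.
\end{equation}
Each of $\eps_1,\ldots,\eps_{4r}$ occurs once in the product and carries
one factor $t$, so multiplying out gives the sum in~\eqref{eq:expansion}.
Finally, $0\le1-(1-u)^r\le ru$ for $u=t^4m_e^4\in[0,1]$.
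\end{proof}

To integrate the expansion we need the moments
$d_k=\int t^k\,(\nu-\gamma)(dx)$. They satisfy
\begin{equation}\label{eq:moments}
 d_0=d_1=0,\qquad |d_k|\le\kappa N^{-2}\quad(k\ge2).
\end{equation}
Indeed, the odd moments vanish by symmetry, and
$|t|^k\le t^4\le x^4/N^2$ for $k\ge4$. For $k=2$, use the equality of the
variances and $|t^2-x^2/N|\le x^4/N^2$, which follows from
$y-y^3/3\le\tanh y\le y$ for $y\ge0$.
Inserting~\eqref{eq:expansion} into~\eqref{eq:mixture}, and noting that
$c_Bd_{|B|}$ is the same for every edge, we obtain
\begin{equation}\label{eq:master}
\begin{split}
 |F_s'(A)|\le{}&\kappa\sum_{\substack{B\subseteq[4r]\\|B|\ge2}}
 \Bigl|\frac1{N^2}\sum_e\E_s\av{A\eps_B}_e\Bigr|\\
 &+\frac r{N^2}\sum_e\E_s\Bigl[m_e^4\int x^4\,|\av A_{e,x}|\,
 (\nu+\gamma)(dx)\Bigr].
\end{split}
\end{equation}
Both parts of the theorem come from this inequality.

\subsection{The bound for positive observables}

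\begin{proof}[Proof of~\eqref{eq:positive}]
Let $A\ge0$. In~\eqref{eq:ratio}, the numbers $1+tm_e$ and $1+t\eps_\ell$
lie between $1-|t|$ and $1+|t|$, and
$(1+|t|)/(1-|t|)=e^{2|x|/\sqrt N}$. This gives the usual density bound
(compare~\cite{Talagrand} and~\cite[Eq.~(2.4)]{Pei})
\begin{equation}\label{eq:density}
 e^{-2r|x|/\sqrt N}\av A_e\le\av A_{e,x}\le e^{2r|x|/\sqrt N}\av A_e.
\end{equation}
Take $x=J_e$ in the lower bound. As $J_e$ is independent of $\av A_e$ and
$\E_s|J_e|\le1$, Jensen's inequality yields
\begin{equation}\label{eq:deleted}
 \E_s\av A_e\le e^{2r}F_s(A).
\end{equation}
Now use $|\av{A\eps_B}_e|\le\av A_e$, $|m_e|\le1$, \eqref{eq:density}
and~\eqref{eq:deleted} in~\eqref{eq:master}. There are at most $16^r$
sets $B$ and at most $N^2$ edges. For $\nu$ supported on $[-b,b]$ we get
$|F_s'(A)|\le L_{r,b}F_s(A)$, where
\[
 L_{r,b}=e^{2r}(16^r+r)
 \Bigl(b^4e^{2rb}+\int x^4e^{2r|x|}\,\gamma(dx)\Bigr).
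\]
Thus $e^{-L_{r,b}s}F_s(A)$ is nonincreasing and $e^{L_{r,b}s}F_s(A)$ is
nondecreasing. Comparing $s=0$ with $s=1$ gives~\eqref{eq:positive}.
\end{proof}

\section{Summation over edges and the error bound}\label{sec:sum}

For the additive bound, we estimate the edge sums in~\eqref{eq:master} by
the overlap.

\begin{lemma}[Edge sums]\label{lem:sum}
Let $f$ be an $n$-replica observable with $|f|\le1$, and let
$B\subseteq[n]$ have at least two elements. With $M_n=16^n+n+1$,
\[
 \Bigl|\frac1{N^2}\sum_e\E_s\av{f\eps_B}_e\Bigr|\le M_nq_s.
\]
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:expansion} to the $n$-replica observable $f\eps_B$,
take $x=J_e$, and average under $\E_s$. The term of degree zero in $t$
gives $\E_s\av{f\eps_B}_e$, and the terms of degree one have mean zero.
The other terms and the remainder together are at most
$(16^n+n)t^2\le(16^n+n)J_e^2/N$ in absolute value. Hence
\begin{equation}\label{eq:restore}
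 \bigl|\E_s\av{f\eps_B}-\E_s\av{f\eps_B}_e\bigr|\le\frac{16^n+n}N.
\end{equation}
With $R_B=N^{-1}\sum_i\prod_{\ell\in B}\sigma_i^\ell$, expanding the
square gives
\begin{equation}\label{eq:overlaps}
 \frac1{N^2}\sum_e\eps_B=\frac12\Bigl(R_B^2-\frac1N\Bigr),
 \qquad
 \av{R_B^2}=\frac1{N^2}\sum_{i,j}\av{\sigma_i\sigma_j}^{|B|}.
\end{equation}
The second formula shows that $\av{R_B^2}\le\av{R_{12}^2}$. For
$B=\{1,2\}$, its diagonal terms show that $1/N\le\av{R_{12}^2}$.
By the first formula, therefore,
$|N^{-2}\sum_e\E_s\av{f\eps_B}|\le q_s$. Combine this
with~\eqref{eq:restore} and $1/N\le q_s$.
\end{proof}

\begin{proof}[Proof of~\eqref{eq:additive}]
In~\eqref{eq:master}, the integral is at most $\kappa\norm A_\infty$, and
$m_e^4=\av{\eps_{[4]}}_e$. Lemma~\ref{lem:sum} with $n=4r$ thus applies to
every edge sum there and gives
\begin{equation}\label{eq:differential}
 |F_s'(A)|\le K_r\kappa\norm A_\infty\,q_s,
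 \qquad K_r=(16^r+r)M_{4r}.
\end{equation}
The choice $A=R_{12}^2$ yields $q_s'\le K_2\kappa q_s$, so
\begin{equation}\label{eq:q}
 q_s\le e^{K_2\kappa}q_0\qquad(0\le s\le1).
\end{equation}
Substitute this in~\eqref{eq:differential} and integrate in $s$. This
completes the proof of Theorem~\ref{thm:comparison}.
\end{proof}

\section{Convergence of the quenched overlap measure}
\label{sec:convergence}

We follow the clipping argument of~\cite[Section~4]{Pei}. That argument
controls the overlap tails by~\eqref{eq:positive}, which we have proved
only for bounded couplings. The next estimate takes its place.

\begin{lemma}[Positive comparison with an error]\label{lem:tail}
Let $\eta_N=\int_{|x|>\sqrt N}x^4\,(\nu+\gamma)(dx)$. There is
$C<\infty$, depending only on $\kappa$, such that every two-replica
observable $A\ge0$ satisfies
\[
 \E_\nu\av A\le C\bigl(\E_G\av A+\eta_N\norm A_\infty\,q_0\bigr).
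\]
\end{lemma}

\begin{proof}
Take $r=2$ in~\eqref{eq:master}. By~\eqref{eq:deleted}, its first line is
at most $256\kappa e^4F_s(A)$. In the second line, bound $\av A_{e,x}$ by
$e^4\av A_e$ when $|x|\le\sqrt N$, using~\eqref{eq:density}, and by
$\norm A_\infty$ otherwise. Then~\eqref{eq:deleted} and
Lemma~\ref{lem:sum} give
\[
 F_s'(A)\le(256e^4+2e^8)\kappa F_s(A)+2M_4\eta_N\norm A_\infty\,q_s.
\]
The claim follows from~\eqref{eq:q} and Gronwall's inequality.
\end{proof}

We use two standard facts~\cite[Definition~6.8, Theorems~6.9
and~6.18]{Villani}. Let $(X,d)$ be a complete separable metric space,
$x_0\in X$ and $1\le p<\infty$. Then $(\calP_p(X),W_p)$ is complete and
separable. Moreover, a sequence converges in $W_p$ if and only if the
integrals of every continuous function of size $O(1+d(x_0,\cdot)^p)$
converge to its integral under the limit.

\begin{proof}[Proof of Corollary~\ref{cor:critical}]
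For $T\ge0$, put $u_T(\mu)=\int(|x|-T)_+^2\,\mu(dx)$. This function is
continuous on $\calP_2(\R)$, and
$u_T(\mu)\le u_0(\mu)=W_2(\mu,\delta_0)^2$. Hence~\eqref{eq:input} gives
$\int u_T\,d\zeta_N^G\to\int u_T\,d\zeta_*$. The case $T=0$ shows that
$q_0=O(N^{-2/3})$. Apply Lemma~\ref{lem:tail} to
$A=(N^{1/3}|R_{12}|-T)_+^2$. Since $\norm A_\infty\le N^{2/3}$ and
$\eta_N\to0$,
\begin{equation}\label{eq:tails}
 \limsup_{N\to\infty}\int u_T\,d\zeta_N^\nu\le C\int u_T\,d\zeta_*.
\end{equation}

Fix $T>0$ and let $\pi_T$ be the nearest-point projection of $\R$ onto
$[-T,T]$. Write $\mu^T$ for the image of $\mu$ under $\pi_T$, and
$\zeta^T$ for the image of $\zeta$ under $\mu\mapsto\mu^T$. Coupling $x$
with $\pi_T(x)$ shows that
\begin{equation}\label{eq:clip}
 \WW(\zeta,\zeta^T)^2\le\int u_T\,d\zeta.
\end{equation}
Consider $\Phi(\mu)=\prod_{j=1}^k\int\varphi_j\,d\mu$, where the
$\varphi_j$ are continuous on $[-T,T]$. Then
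\[
 \Phi\bigl((\mu_N^J)^T\bigr)
 =\Bigl\langle\prod_{j=1}^k
 \varphi_j\bigl(\pi_T(N^{1/3}R_{2j-1,2j})\bigr)\Bigr\rangle
\]
is the Gibbs average of a $2k$-replica observable bounded uniformly in
$N$. By~\eqref{eq:additive}, its means under $\E_\nu$ and $\E_G$ differ by
$O(N^{-2/3})$. By~\eqref{eq:input}, the latter mean tends to
$\int\Phi\,d\zeta_*^T$. The Stone--Weierstrass theorem shows that the
functions $\Phi$ span a dense subspace of the continuous functions on the
compact space $\calP([-T,T])$. Consequently
$\WW((\zeta_N^\nu)^T,\zeta_*^T)\to0$.

The triangle inequality, \eqref{eq:tails} and~\eqref{eq:clip} now give
\[
 \limsup_{N\to\infty}\WW(\zeta_N^\nu,\zeta_*)
 \le(1+\sqrt C)\Bigl(\int u_T\,d\zeta_*\Bigr)^{1/2}.
\]
Let $T\to\infty$. The integral vanishes in the limit, because $u_T\to0$
pointwise and $u_T\le u_0\in L^1(\zeta_*)$.
\end{proof}

\section{The susceptibility at criticality}\label{sec:susceptibility}

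The spin-glass susceptibility is
$N^{-1}\sum_{i,j}\av{\sigma_i\sigma_j}^2=N\av{R_{12}^2}$. Dividing it by
$N^{1/3}$ gives $S_N=u_0(\mu_N^J)$. For bounded couplings, the following
statement is~\cite[Corollary~5.1]{Pei}.

\begin{corollary}[Limit of the susceptibility]\label{cor:susceptibility}
Assume~\eqref{eq:input}, let $\nu$ be symmetric and
satisfy~\eqref{eq:class}, and put $S_*=u_0(\mu_*)$ with
$\mu_*\sim\zeta_*$. Then $\Law_\nu(S_N)\to\Law(S_*)$ in $W_1$. In
particular, $N^{2/3}\E_\nu\av{R_{12}^2}\to\E S_*$. If also $\nu$ has
bounded support and $\sup_N\E_G\av{e^{cN^{1/3}|R_{12}|}}<\infty$ for some
$c>0$, then the convergence holds in $W_p$ for every finite $p\ge1$.
\end{corollary}

\begin{proof}
If $\varphi:\R\to\R$ is continuous with at most linear growth, then
$\varphi\circ u_0$ is continuous on $\calP_2(\R)$ with at most quadratic
growth. Corollary~\ref{cor:critical} gives
$\E_\nu\varphi(S_N)\to\E\varphi(S_*)$, which is convergence in $W_1$.
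Under the additional assumptions, Jensen's inequality
and~\eqref{eq:positive} show that
\[
 \sup_N\E_\nu S_N^k
 \le e^{L_{2,b}}\sup_N\E_G\av{|N^{1/3}R_{12}|^{2k}}<\infty
 \qquad(k\ge1).
\]
Every positive power of $S_N$ is therefore uniformly integrable, and
convergence in $W_p$ follows.
\end{proof}

\end{document}
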